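# A SHORT CONVERGENCE PROOF FOR THE RECURSIVE QUADRATIC PROGRAMMING ALGORITHM OF POWELL AND YUAN

Claude

*Autonomous unpublished manuscript*

A short proof is given of the global convergence theorem of Powell and Yuan for equality constrained optimization. Their algorithm and their assumptions are unchanged: twice continuously differentiable functions, linearly independent constraint gradients, bounded iterates and search directions, and bounded Hessian approximations that are uniformly positive definite on the null spaces of the linearized constraints. Each line search function is regarded as the ordinary augmented Lagrangian on a chord of the graph of the least squares multipliers. The proof then consists of one quadratic inequality and one Taylor estimate, and it also shows that the step-lengths are bounded away from zero. Their theorem on the acceptance of superlinearly convergent unit steps follows in the same way.

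*Key words:* Augmented Lagrangian, constrained optimization, exact penalty functions, global convergence, recursive quadratic programming.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. We are concerned with the problem

$$\text{minimize}\quad f(x) \tag{1.1}$$

subject to

$$c(x)=0. \tag{1.2}$$

Recursive quadratic programming methods take their search directions from quadratic models of this problem, and they use a line search to force convergence. Powell and Yuan [9] base the line search on Fletcher's differentiable exact penalty function [5], with differences of multipliers in place of derivatives, so that no second derivatives are calculated. Their main theorem [9, Theorem 3.6] states that, under Conditions 3.1 below, all accumulation points of the iterates are stationary. Its proof takes five lemmas, and we know of no simpler published one.

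Several related methods have been analysed. Di Pillo, Facchinei and Grippo [4] treat inequality constraints. Na, Anitescu and Kolar [8] simplify another method that uses differences, but they do so by calculating second derivatives, and their theory assumes more smoothness. Goyens, Eftekhari and Boumal [7] give complexity bounds for a method that uses the true derivatives of Fletcher's function.

One source of difficulty is that Fletcher's function need be only once differentiable under our assumptions. We never differentiate it. Instead we note that every line search function of [9] is the restriction to a line segment of the augmented Lagrangian, which is twice continuously differentiable in the variables and multipliers jointly. Therefore the standard step-length arguments of unconstrained optimization, due to Armijo [1] and to Dennis and Moré [3], can be used directly.

The ingredients have earlier sources. Joint searches in the variables and multipliers are studied by Schittkowski [10] and by Gill, Murray, Saunders and Wright [6], whose point of view is the closest to ours. In their methods the multipliers are independent iterates, whereas here the change in the multipliers is automatically bounded by a multiple of the change in $x$. Our quadratic inequality is a form of the Finsler–Debreu lemma [2]. The null space estimates that lead to it, and the use of the trapezoidal rule in the local analysis, come from [9]. We give all the proofs in full, and no result of these papers is assumed.

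Section 2 states the algorithm and its geometric interpretation. The main theorem is proved in Section 3, and the theorem on unit steps in Section 4. Section 5 compares the proof with the original one and notes some consequences.

## 2. The algorithm

We use the 2-norm. Let $g=\nabla f$, and let $A(x)$ be the $n\times m$ matrix of constraint gradients, which is assumed to have full column rank. Define

$$A^+=(A^{\mathrm T}A)^{-1}A^{\mathrm T},\qquad \lambda(x)=A(x)^+g(x),\qquad r(x)=g(x)-A(x)\lambda(x). \tag{2.1}$$

A point $x$ is *stationary* for (1.1)–(1.2) if $c(x)=0$ and $g(x)$ is in the column space of $A(x)$, that is, if $c(x)=0$ and $r(x)=0$. In terms of the augmented Lagrangian

$$L_\sigma(x,y)=f(x)-y^{\mathrm T}c(x)+\tfrac12\sigma\|c(x)\|^2,\qquad (x,y)\in\mathbb R^{n+m}, \tag{2.2}$$

Fletcher's function is

$$\phi(x,\sigma)=L_\sigma(z(x)),\qquad\text{where } z(x)=(x,\lambda(x)). \tag{2.3}$$

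A subscript $k$ on a function denotes its value at $x_k$. Given $x_k$ and a symmetric matrix $B_k$, the search direction $d_k$ solves the subproblem

$$\text{minimize}\quad g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}B_kd\quad\text{subject to}\quad c_k+A_k^{\mathrm T}d=0. \tag{2.4}$$

The iteration then makes trials $i=0,1,\ldots$, each having a step-length $\beta_{k,i}\in(0,1]$ and a penalty parameter $\sigma_{k,i}$. With

$$w_{k,i}=[\lambda(x_k+\beta_{k,i}d_k)-\lambda_k]/\beta_{k,i},$$

the line search function of a trial is, for $0\le t\le\beta_{k,i}$,

$$\Phi_{k,i}(t)=f(x_k+td_k)-(\lambda_k+tw_{k,i})^{\mathrm T}c(x_k+td_k)+\tfrac12\sigma_{k,i}\|c(x_k+td_k)\|^2. \tag{2.5}$$

Since $A_k^{\mathrm T}d_k=-c_k$, its initial slope is

$$\Phi_{k,i}'(0)=r_k^{\mathrm T}d_k-w_{k,i}^{\mathrm T}c_k-\sigma_{k,i}\|c_k\|^2. \tag{2.6}$$

The penalty parameter is required to give

$$\Phi_{k,i}'(0)\le-\tfrac12\left[d_k^{\mathrm T}B_kd_k+\sigma_{k,i}\|c_k\|^2\right]\le-\tfrac14\sigma_{k,i}\|c_k\|^2. \tag{2.7}$$

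By (2.6), this is the same as $\sigma_{k,i}\|c_k\|^2\ge\tau_{k,i}$, where

$$\tau_{k,i}=\max\left[\,d_k^{\mathrm T}B_kd_k+2(r_k^{\mathrm T}d_k-w_{k,i}^{\mathrm T}c_k),\ -2d_k^{\mathrm T}B_kd_k\,\right].$$

The previous value $\sigma_{k,i-1}$ is kept if it meets the requirement. If it does not, then

$$\sigma_{k,i}=\max\left[\,2\sigma_{k,i-1},\ \tau_{k,i}/\|c_k\|^2\,\right]. \tag{2.8}$$

These are the rules (2.7)–(2.8) of [9]. The complete algorithm has the following steps.

*Step 0.* Choose $x_1$, $B_1$, $\sigma_{1,-1}>0$, $0<\beta_1\le\beta_2<1$ and $0<\mu<\frac12$. Put $k=1$.

*Step 1.* Obtain $d_k$ from (2.4), and terminate if it is zero. Otherwise put $i=0$ and $\beta_{k,0}=1$.

*Step 2.* Determine $\sigma_{k,i}$ as above. Go to Step 3 if

$$\Phi_{k,i}(\beta_{k,i})\le\Phi_{k,i}(0)+\mu\beta_{k,i}\Phi_{k,i}'(0). \tag{2.9}$$

Otherwise pick any $\beta_{k,i+1}\in[\beta_1\beta_{k,i},\beta_2\beta_{k,i}]$, increase $i$ by one, and repeat Step 2.

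*Step 3.* Put $i_k=i$, $x_{k+1}=x_k+\beta_{k,i}d_k$ and $\sigma_{k+1,-1}=\sigma_{k,i}$. Choose $B_{k+1}$, increase $k$ by one, and return to Step 1.

Our analysis rests on rewriting the definition (2.5) as

$$\Phi_{k,i}(t)=L_{\sigma_{k,i}}(z_k+tp_{k,i}),\qquad p_{k,i}=(d_k,w_{k,i})=\frac{z(x_k+\beta_{k,i}d_k)-z(x_k)}{\beta_{k,i}}. \tag{2.10}$$

Thus, as $t$ runs from $0$ to $\beta_{k,i}$, the augmented Lagrangian is evaluated along a chord of the graph of $\lambda$. At both ends of the chord it agrees with Fletcher's function.

## 3. Global convergence

The hypotheses are those of [9].

**Conditions 3.1.** (i) The sequences $\{x_k\}$, $\{d_k\}$ and $\{B_k\}$ are bounded.

(ii) The rank of $A(x)$ is $m$ at every $x\in\mathbb R^n$.

(iii) There is a constant $\delta>0$ such that, for every $k$, $A_k^{\mathrm T}h=0$ implies $h^{\mathrm T}B_kh\ge\delta\|h\|^2$.

By (ii) and (iii), the subproblem (2.4) has a unique solution. Let $P_k=I-A_kA_k^+$ be the orthogonal projection onto the null space of $A_k^{\mathrm T}$. Since $r_k=P_kg_k$, the optimality conditions of (2.4) are

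$$r_k=-P_kB_kd_k,\qquad c_k=-A_k^{\mathrm T}d_k. \tag{3.1}$$

Let $X$ be a closed ball that contains all the points $x_k$ and $x_k+d_k$, and let $Z$ be a closed ball that contains $z(X)$. Then every chord lies in $Z$. By (ii), $A^+$ is bounded on $X$, and $z$ is continuously differentiable and hence Lipschitz on $X$. Therefore (2.10) gives

$$\|w_{k,i}\|\le\|p_{k,i}\|=O(\|d_k\|). \tag{3.2}$$

Here and below all constants, including those implied by $O(\cdot)$, are independent of $k$ and $i$.

One lemma provides all that we need to know about the penalty parameter.

**Lemma 3.2.** *Under Conditions 3.1, formula (2.8) is applied only when $c_k\ne0$, and only finitely often in the whole calculation. Further, there are positive constants $\hat\sigma$ and $\eta$ such that every trial satisfies*

$$\sigma_{k,i}\le\hat\sigma,\qquad \Phi_{k,i}'(0)\le-\eta\|d_k\|^2. \tag{3.3}$$

**Proof.** We drop the subscripts $k$ and $i$, and put

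$$q=d^{\mathrm T}Bd,\qquad e=q+r^{\mathrm T}d-w^{\mathrm T}c,\qquad h=Pd.$$

None of these depends on the penalty parameter of the trial, and $\tau=\max[2e-q,-2q]$. We have $\|h\|\le\|d\|$, and (3.1) gives $r^{\mathrm T}d=-d^{\mathrm T}Bh$ and $d-h=-(A^+)^{\mathrm T}c=O(\|c\|)$. Hence, by (3.2) and Condition (iii) respectively,

$$e=d^{\mathrm T}B(d-h)-w^{\mathrm T}c=O(\|c\|\,\|d\|),$$

$$q-\delta\|d\|^2=h^{\mathrm T}(B-\delta I)h+(d+h)^{\mathrm T}(B-\delta I)(d-h)\ge-O(\|c\|\,\|d\|).$$

Thus, for some constant $M>0$ and for $\rho=M^2/(2\delta)$,

$$q-2|e|\ \ge\ \delta\|d\|^2-M\|c\|\,\|d\|\ \ge\ \tfrac12\delta\|d\|^2-\rho\|c\|^2. \tag{3.4}$$

In particular $\tau\le2\rho\|c\|^2$. So (2.8) is applied only if $c\ne0$ and the previous parameter is less than $2\rho$, and then the new parameter is at most $4\rho$. Each application at least doubles the parameter, so there are finitely many, and we may take $\hat\sigma=\max[\sigma_{1,-1},4\rho]$.

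Every trial therefore satisfies (2.7), which implies $q\le-2\Phi'(0)$ and $\|c\|^2\le-4\Phi'(0)/\sigma_{1,-1}$. Using (3.4) again, we find

$$\tfrac12\delta\|d\|^2\le q+\rho\|c\|^2\le-(2+4\rho/\sigma_{1,-1})\,\Phi'(0),$$

which is the second part of (3.3). □

The main theorem now follows from Taylor's formula on the chord. Its last assertion is Theorem 3.6 of [9].

**Theorem 3.3.** *Let Conditions 3.1 hold. Then every line search terminates, the integers $i_k$ are bounded, and the step-lengths are bounded away from zero. Either the algorithm stops at a stationary point, or*

$$\sum_{k=1}^\infty\left(\|d_k\|^2+\|c_k\|^2+\|r_k\|^2\right)<\infty. \tag{3.5}$$

*In particular, all accumulation points of $\{x_k\}$ are stationary for (1.1)–(1.2).*

**Proof.** The Hessian $\nabla^2L_\sigma$ with respect to $(x,y)$ is bounded on $Z$, uniformly for $0\le\sigma\le\hat\sigma$. So, by (2.10) and (3.2), there is a constant $K>0$ such that $\Phi_{k,i}''(t)\le K\|d_k\|^2$ on $[0,\beta_{k,i}]$. Writing $\beta=\beta_{k,i}$, we deduce from Taylor's formula and (3.3) that

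$$\Phi_{k,i}(\beta)-\Phi_{k,i}(0)-\mu\beta\Phi_{k,i}'(0)\le\beta\left[\tfrac12K\beta-(1-\mu)\eta\right]\|d_k\|^2. \tag{3.6}$$

Hence a trial is accepted whenever $\beta_{k,i}\le\hat\beta=2(1-\mu)\eta/K$. Because $\beta_{k,i}\le\beta_2^{\,i}$, the integers $i_k$ are finite and bounded. Because every rejected step-length exceeds $\hat\beta$, every accepted one is at least $\beta_{\min}=\min[1,\beta_1\hat\beta]$.

If the algorithm stops, then $d_k=0$, and $x_k$ is stationary by (3.1). Otherwise, by Lemma 3.2, the penalty parameter has a fixed value $\bar\sigma$ for all large $k$. Then (2.9), (2.10) and (3.3) give

$$\phi(x_k,\bar\sigma)-\phi(x_{k+1},\bar\sigma)\ge\mu\beta_{\min}\eta\|d_k\|^2. \tag{3.7}$$

Since $\phi(\cdot,\bar\sigma)$ is bounded on $X$, the sum $\sum\|d_k\|^2$ is finite, and (3.5) follows from (3.1). Therefore the continuous functions $c$ and $r$ vanish at every accumulation point. □

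## 4. A local convergence property

We now show that a unit step is eventually accepted if it makes superlinear progress. As in [9], one more hypothesis is added.

**Condition 4.1.** The sequence $\{x_k\}$ is infinite and converges to a point $x^*$.

The reason for the result is that $z(x^*)$ is a stationary point of the augmented Lagrangian, so the slope at the far end of the chord is negligible. The statement below includes both Lemma 4.2 and Theorem 4.3 of [9], the latter being the case when $\mathcal K$ contains every $k$.

**Theorem 4.2.** *Let Conditions 3.1 and 4.1 hold, and suppose that*

$$\|x_k+d_k-x^*\|=o(\|x_k-x^*\|) \tag{4.1}$$

*as $k\to\infty$ in an infinite set $\mathcal K$. Then $x_{k+1}=x_k+d_k$ for all large $k\in\mathcal K$.*

**Proof.** Take $k\in\mathcal K$ so large that the penalty parameter is $\bar\sigma$, and write $L=L_{\bar\sigma}$, $\Phi=\Phi_{k,0}$ and $p=p_{k,0}$. The function

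$$\nabla L(z(x))=\big(r(x)+\bar\sigma A(x)c(x),\,-c(x)\big)$$

is Lipschitz on $X$, and it vanishes at $x^*$ by Theorem 3.3. Further, (4.1) and the triangle inequality give $\|x_k+d_k-x^*\|=o(\|d_k\|)$. Hence, using (3.2),

$$\Phi'(1)=p^{\mathrm T}\nabla L(z(x_k+d_k))=o(\|d_k\|^2). \tag{4.2}$$

Integration by parts gives the trapezoidal rule

$$\Phi(1)-\Phi(0)=\tfrac12\left[\Phi'(0)+\Phi'(1)\right]+\int_0^1(\tfrac12-t)\,\Phi''(t)\,dt. \tag{4.3}$$

The chords shrink to $z(x^*)$, so $\Phi''(t)=p^{\mathrm T}\nabla^2L(z(x^*))\,p+o(\|d_k\|^2)$ uniformly in $t$. The first term is independent of $t$ and contributes nothing to the integral. Thus (4.2), (4.3) and (3.3) imply

$$\Phi(1)-\Phi(0)-\mu\Phi'(0)\le-(\tfrac12-\mu)\,\eta\|d_k\|^2+o(\|d_k\|^2).$$

Since $\mu<\frac12$, the first trial satisfies (2.9) for all large $k\in\mathcal K$. □

## 5. Discussion

Two changes account for the simplification.

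The first is the use of (2.10). In [9, Lemma 3.5] the line search function is compared with a first order expansion of $\phi$. The remainder is estimated as $o(\beta_{k,i})$, and the resulting bound on the step-length holds when $\|d_k\|>\varepsilon$ and depends on $\varepsilon$. Termination of the line search has a separate proof by contradiction [9, Lemma 3.3]. On the chord the remainder is $O(\beta_{k,i}^2\|d_k\|^2)$, so $\|d_k\|^2$ is a common factor in (3.6), and this one estimate replaces both arguments. Similarly, the separate expansions of $f$ and $c$ in the local analysis of [9], and their recombination, are replaced by the scalar identity (4.3).

The second change is to keep the term $\frac12\delta\|d\|^2$ in (3.4), which is otherwise close to an estimate in the proof of [9, Lemma 3.4], and to prove this inequality first. It excludes division by zero, bounds the penalty parameter within a line search, bounds it over all iterations, and gives sufficient descent. These four facts have four separate proofs in [9]. We need no case distinction on the components of $d_k$, and the multipliers of the subproblem do not appear.

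The proof also has three consequences that need little extra work.

First, under Conditions 3.1 it bounds the amount of calculation. Inequality (3.7) holds on every completed iteration if $\bar\sigma$ is replaced by $\sigma_{k,i_k}$, and all the increases in the penalty parameter together add at most $\frac12\hat\sigma\max_X\|c\|^2$ to $\phi$. So the sum (3.5), like the integers $i_k$, has a bound that depends only on $f$, $c$, $X$, $\delta$, $\sup\|B_k\|$ and the constants of Step 0. It follows that an iterate with $\|c_k\|+\|r_k\|\le\varepsilon$ is found within $O(\varepsilon^{-2})$ function and gradient evaluations as $\varepsilon\to0$. This is the order of the first order iteration bound that is obtained in [7] for a different method.

Second, Theorem 3.3 remains true if $f$ and $c$ have only locally Lipschitz first derivatives. In that case $z$ is still Lipschitz on $X$, and $\nabla L_\sigma$ is Lipschitz on $Z$, uniformly for $0\le\sigma\le\hat\sigma$. Hence $\Phi_{k,i}'(t)-\Phi_{k,i}'(0)\le Kt\|d_k\|^2$, which is enough for (3.6). Our proof of Theorem 4.2, however, does use the continuity of second derivatives.

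Third, the boundedness of $\{d_k\}$ follows from the rest of Conditions 3.1. In the notation of Lemma 3.2, the vector $d-h=-(A^+)^{\mathrm T}c$ is bounded because $\{x_k\}$ is. Further, (3.1) gives $\delta\|h\|^2\le h^{\mathrm T}Bh=-h^{\mathrm T}[r+B(d-h)]$, so $h$ is bounded too.
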